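# The detection boundary for time-varying correlation networks with drifting lags

Claude

*Autonomous unpublished manuscript*

## Abstract

Lagged correlation networks are usually inferred one lag at a time, which presumes that the lag between two series stays put. This paper determines how weak an edge can be, and still be found, when its lag drifts along an unknown path at speed at most $v\le 1$. An edge is a correlation of one sign that is comparable to its maximum on at least a fixed fraction $\theta<1$ of a window of length $N\le n/4$. For $p$ series of length $n$, the smallest detectable squared correlation has order

$$
\min\Big\{1,\ \frac{\Lambda}{N}+\frac{v}{\log(e+vN/\Lambda)}\Big\},\qquad \Lambda=\log(np).
$$

Under the usual slope constraint of dynamic time warping ($v=1$) and with $N\asymp n$, the critical correlation is therefore of order $(\log n)^{-1/2}$. This holds for two series and for as many as $\exp(n^{1-\gamma})$, with $\gamma>0$ fixed.

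The lower bound holds for Gaussian white noise. The upper bound is attained by a polynomial-time procedure that controls the family-wise error rate and does not know $v$. It allows non-stationary errors, given bounds on their dependence range and moments. It also tolerates trends with a limited number of jumps of any size, up to $n^{1-\gamma}$ in the case just described.

**Keywords:** time-varying correlation network, lead–lag, dynamic time warping, minimax detection, family-wise error rate

## 1 Introduction

In a lagged correlation network, two series are joined at a given time if they are correlated at some lag. Bai and Wu (2023) infer such networks from non-stationary series whose trends may jump. They smooth the cross-products at each lag, allow the number of lags to diverge, and control the family-wise error rate (FWER) over pairs, lags and times. Li, Bai and Wu (2025) develop false discovery control for time-varying correlations.

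This definition of an edge permits the lag to change with time. The power guarantee of Bai and Wu, however, requires a sizeable correlation curve at a fixed lag. Their geometric dependence condition also makes all lags beyond a multiple of $\log n$ negligible. When the delay between two series really moves, each lag is visited only briefly, and no single curve need show anything.

Moving lags are the subject of dynamic time warping (Sakoe and Chiba, 1978), thermal optimal paths (Sornette and Zhou, 2005) and variable-lag Granger causality (Amornbunchornvej et al., 2020). These works supply algorithms. To our knowledge, it has not been determined how strong a correlation must be before any method can detect it.

We answer this question up to constants, for one-signed edges that are active on a fraction $\theta<1$ of a window and for errors with a finite dependence range. Put

$$
\psi(x)=\frac{x}{N}+\frac{v}{\log(e+vN/x)},\qquad x>0. \tag{1.1}
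$$

Theorem 3.1 shows that, for trends of limited complexity, all edges with squared strength above a multiple of $\psi(\Lambda)$ can be found simultaneously without false connections. Theorem 3.2 shows that below a smaller multiple of $\min\{1,\psi(\Lambda)\}$, no method can even tell whether the network is empty.

The first term of (1.1) is the familiar rate for fixed lags. The second is the price of drift. A union bound over the $e^{O(vN)}$ essentially different lag paths suggests a price of order $v$, which would exclude every vanishing correlation when $v=1$. The true price is smaller by a logarithm. It is attained by statistics of growing degree, at signal levels where each fixed-lag statistic may have vanishing signal-to-noise ratio (Remark 3.1).

The closest theory concerns a path hidden in a lattice of independent Gaussian variables (Arias-Castro et al., 2008; Chatterjee and Zeitouni, 2018). Remark 2.1 explains what we take from it and what is new.

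Section 2 gives the model and the procedure, and Section 3 states the theorems. Section 4 discusses computation, and Section 5 lists what remains unsettled. Appendix A proves the theorems from two propositions, which are proved in Appendix B.

## 2 Main results

Write $[n]=\{1,\dots,n\}$ and $\|V\|_r=(\mathbb E|V|^r)^{1/r}$. Intervals of time are sets of consecutive integers. Throughout, $n\ge4$, $p\ge2$ and $\Lambda=\log(np)$.

We observe

$$
Y_{j,i}=\mu_{j,i}+\epsilon_{j,i},\qquad
\epsilon_{j,i}=G_{j,i}\big(\xi_{\sigma_i(j)-m},\dots,\xi_{\sigma_i(j)}\big),\qquad j\in[n],\ i\in[p]. \tag{2.1}
$$

The $\xi_t$, $t\in\mathbb Z$, are independent random elements. The trends $\mu_{j,i}$, the measurable filters $G_{j,i}$ and the increasing *clocks* $\sigma_i:\mathbb Z\to\mathbb Z$ are deterministic and unknown. We call $\sigma_i(j)$ the *latent time* of $Y_{j,i}$. Lags drift because different clocks run at different rates.

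Fix a window length $N\le n$ and a number $\theta\in(0,1)$. Consider triples $z=(i,l,W)$, where $i\ne l$ and $W\subset[n]$ is an interval of length $N$. A *link* is a pair $(a,b)\in W\times[n]$. Its lag is $b-a$ and its correlation is $\rho_z(a,b)=\operatorname{corr}(Y_{a,i},Y_{b,l})$.

The triple is *null* if all these correlations vanish. It is an *edge of strength* $\rho\in(0,1]$ if, possibly after changing the sign of series $l$,

$$
0\le\rho_z(a,b)\le\rho\ \text{ for all links},\qquad
\big|\{a\in W:\max_b\rho_z(a,b)\ge\theta\rho\}\big|\ge\theta N. \tag{2.2}
$$

### 2.1 Chain statistics

Take a block length $B$ and a candidate speed $\nu\in(0,1]$. Define

$$
D=\nu B,\quad H=\log D,\quad q=\lceil\log H\rceil,\quad U_1=D^{1/8}/\nu,\quad U_2=D^{1/2}/\nu .
$$

For an interval $I\subset W$ of length $B$ and a real number $k$, define the *box* $R(I,k)$ and the interval $I'$ by

$$
\begin{aligned}
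R(I,k)&=\{(a,b)\in I\times[n]:|b-a-k|\le2D\},\\
I'&=\{b\in[n]:|b-a-k|\le3B\text{ for some }a\in I\}.
\end{aligned}
$$

If the box is non-empty, then $B\le|I'|\le7B$. Let $\tilde Y_{a,i}$ be $Y_{a,i}$ minus its average over $I$, and let $\tilde Y_{b,l}$ be $Y_{b,l}$ minus its average over $I'$.

A *chain* is a sequence of links $(a_r,b_r)_{r=1}^q$ in the box whose steps $u_r=a_r-a_{r-1}$ and $w_r=b_r-b_{r-1}$ satisfy

$$
U_1\le u_r\le U_2,\qquad \frac{u_r}{1+2\nu}\le w_r\le(1+2\nu)u_r,\qquad 2\le r\le q. \tag{2.3}
$$

The statistic of the box and its null scale are

$$
T=\sum_{\text{chains}}\ \prod_{r=2}^q\frac1{u_r}\ \prod_{r=1}^q\tilde Y_{a_r,i}\tilde Y_{b_r,l},
\qquad \Gamma_0=B\sqrt\nu\,(\nu H)^{(q-1)/2}. \tag{2.4}
$$

The box *fires* if $|T|>A^q\Gamma_0$, where $A$ is a constant.

The weight $1/u_r$ gives all dyadic step lengths equal influence. As the proofs show, each additional link multiplies the signal by about $\rho H$ and the noise by about $\sqrt{\nu H}$. Longer chains therefore help once $\rho^2$ exceeds a multiple of $\nu/H$.

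### 2.2 Controlling FWER via routes of boxes

A single box has only a constant error probability, so we combine many. A *route* is a sequence $k_1,\dots,k_J$ of multiples of $D/8$ such that

$$
|k_1|\le3n,\qquad |k_{s+1}-k_s|\le2D,\qquad k_{s+1}-k_s\ge-3B/4 .
$$

The procedure uses constants $A,C_0,D_0$ and the bound $\kappa$ on trend complexity from Assumption 3.3 below.

**Algorithm 2.1 (Network inference with drifting lags).**

1. Set $J=\lceil C_0(\Lambda+\kappa)\rceil$ and $B=\lfloor N/J\rfloor$. If $B<D_0$, make no connections.
2. For each triple $(i,l,W)$, let $I_1,\dots,I_J$ be the first $J$ consecutive blocks of length $B$ in $W$.
3. For each $\nu\in\{1,\frac12,\frac14,\dots\}$ with $\nu B\ge D_0$, maximize over routes the number of boxes $R(I_s,k_s)$ that fire.
4. Connect $i$ to $l$ on $W$ if this maximum is at least $\theta J/8$ for some $\nu$.

**Remark 2.1.** Arias-Castro et al. (2008) test for a mean shift along a directed path in a planar lattice of independent Gaussian variables. Chatterjee and Zeitouni (2018) treat an unknown starting point. They prove detectability above a multiple of $(\log n)^{-1/2}$, using iterated quadratic forms with inverse-distance weights. The lower bound in both papers is of order $(\log n)^{-1}(\log\log n)^{-1/2}$.

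Our weights come from this work. Multilinear forms of high degree were used for polymers by Giacomin et al. (2011) and Berger and Lacoin (2017). In our problem, the $n^2$ cross-products are functions of only $2n$ observations, which are dependent, non-Gaussian and shifted by trends. Lemma B.1 takes the place of lattice independence.

The lower bounds just cited use the unpredictable paths of Benjamini et al. (1998) and Häggström and Mossel (1998), and they condition on the whole past of a path. Proposition A.2 uses a different prior and conditions only on the times at which two paths meet. Its moment method is that of Berman (1973). Its way of sharing a slope budget among scales goes back to Ajtai et al. (1984).

## 3 Theoretical properties

**Assumption 3.1.** For all $j,i$, we have $\mathbb E\epsilon_{j,i}=0$ and $K^{-1}\le\|\epsilon_{j,i}\|_2\le\|\epsilon_{j,i}\|_4\le K$.

The error laws need not vary smoothly in time. Null pairs may be dependent, provided they are uncorrelated.

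**Assumption 3.2.** For some $v\in[0,1]$ and all $i$, $j$ and $u\ge1$,

$$
u\le\sigma_i(j+u)-\sigma_i(j)\le(1+v)u+1 .
$$

Thus each series skips latent times at rate at most $v$, and the offsets between clocks are unrestricted. The case $v=1$ allows relative rates between $1/2$ and $2$, a standard constraint in dynamic time warping.

**Assumption 3.3.** For some integer $\kappa\ge0$, the following holds in each series. From any $N$ or fewer consecutive increments $|\mu_{j+1,i}-\mu_{j,i}|$, one can delete at most $\kappa$ so that the rest sum to at most $(\kappa^3/N)^{1/2}$.

The deleted increments are jumps of arbitrary size and spacing.

**Theorem 3.1 (Simultaneous recovery).** There are constants $A,C_0,D_0,C_1$, depending only on $(m,K,\theta)$, with the following property. Under model (2.1) and Assumptions 3.1–3.3, with probability at least $1-(np)^{-1}$, Algorithm 2.1

(i) connects no null triple, and

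(ii) connects every edge whose strength satisfies $\rho^2\ge C_1\psi(\Lambda+\kappa)$.

Let $\mathbb P_0$ be the law under which all $Y_{j,i}$ are independent standard normal variables.

**Theorem 3.2 (Impossibility).** For $\theta,\alpha\in(0,1)$ there is $c_1=c_1(\theta,\alpha)>0$ with the following property. Let $N\le n/4$, $v\in[0,1]$ and $0<\rho^2\le c_1\min\{1,\psi(\Lambda)\}$. There is a finite family $\mathcal P$ of Gaussian laws, each having an edge of strength $\rho$, such that every test $\varphi$ satisfies

$$
\mathbb P_0(\varphi=1)+\max_{\mathbb P\in\mathcal P}\mathbb P(\varphi=0)\ge1-\alpha .
$$

These laws satisfy (2.1) and Assumptions 3.1–3.3 with $m=0$, $K=2$ and zero trends.

In particular, any procedure with FWER at most $\alpha$ finds the edge with probability at most $2\alpha$ under one of these laws.

**Corollary 3.1 (The boundary).** Fix $m$, $K\ge2$ and $\theta,\gamma\in(0,1)$, and let $N\le n/4$. The bounds of Theorems 3.1 and 3.2 match up to constants in the following cases.

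(i) If $\kappa\le\Lambda(1+vN/\Lambda)^{1-\gamma}$, the critical strength has order $\min\{1,\psi(\Lambda)\}^{1/2}$.

(ii) If $v>0$ is fixed, $N\asymp n$ and $\max\{\log p,\kappa\}\le n^{1-\gamma}$, the critical strength has order $(\log n)^{-1/2}$.

The sign condition in (2.2) cannot be removed. Call $z$ an *unsigned edge* if (2.2) holds with $|\rho_z|$ in place of $\rho_z$.

**Corollary 3.2 (Unsigned edges).** Consider jointly Gaussian series that satisfy (2.1) and Assumption 3.2, with zero means and unit variances, and let $N\le n/4$. Applied to the squared data with $\kappa=0$, Algorithm 2.1 satisfies the conclusions of Theorem 3.1 for unsigned edges with $\rho^4\ge C(m,\theta)\psi(\Lambda)$. The conclusion of Theorem 3.2 holds for unsigned edges with $\rho^4\le c_1\min\{1,\psi(\Lambda)\}$.

For such series, with $v$, $N$ and $p$ as in Corollary 3.1(ii), arbitrary signs move the boundary to $(\log n)^{-1/4}$.

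**Remark 3.1.** Let two standard Gaussian white noises have correlation $\rho$ along the lag $\lfloor va\rfloor$, with $v>0$. Each lag is then occupied at most $2/v$ times. A fixed-lag statistic $\sum_a\omega_aY_{a,i}Y_{a+k,l}$ with $\sum_a\omega_a^2=1$ has variance one under $\mathbb P_0$. By Cauchy–Schwarz, its mean under the alternative is at most $\rho\sqrt{2/v}$, whatever the kernel or bandwidth. When $\rho^2\asymp\psi(\Lambda)$ and $vN/\Lambda\to\infty$, this tends to zero.

## 4 Implementation

Put $V_1(a,b)=\tilde Y_{a,i}\tilde Y_{b,l}$ and

$$
V_{r+1}(a,b)=V_1(a,b)\sum_{(a',b')}\frac{V_r(a',b')}{a-a'},
$$

where the sum runs over the predecessors in the box $R$ allowed by (2.3). Then $T=\sum_{(a,b)\in R}V_q(a,b)$, at a cost of $O(q|R|^2)$ operations. The route constraints involve only consecutive blocks, so Step 3 is a second dynamic program. The total cost is $p^2$ times a polynomial in $n$.

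The tuning uses $m$, $K$, $\theta$ and $\kappa$, but not $v$ or $\rho$. The constants supplied by the proof are very conservative. We make no claim about performance at moderate sample sizes.

## 5 Conclusion and future work

For the edges in (2.2), drift costs nothing in order as long as $vN=O(\Lambda)$. Beyond that point the squared boundary is $v/\log(e+vN/\Lambda)$, and the size of the network hardly matters.

Three questions are not settled here. The lower bound switches an edge off on a small fraction of the window, so it does not cover $\theta=1$. We do not know whether the dependence on $\kappa$ is optimal outside Corollary 3.1. Finally, our errors have a finite dependence range and our FWER control is conservative. An asymptotically exact calibration under geometric dependence, which Bai and Wu (2023) give for fixed lags, would be valuable.

## Appendix A. Proofs

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(m,K,\theta)$ and may change from line to line. Inequalities that hold for all large $D$ are used freely, by taking $D_0$ large. The function $\psi$ is increasing and $\psi(x)/x$ is decreasing. Hence $\psi(tx)\le t\psi(x)$ for $t\ge1$.

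Fix $i\ne l$. Call $(a,b)\in\mathbb Z^2$ *synchronous* if $|\sigma_i(a)-\sigma_l(b)|\le m+2$. Every link with non-zero correlation is synchronous. Every $a$ has a synchronous partner in $\mathbb Z$, because clock increments are at most $3$.

Take two synchronous pairs with $u=a'-a\ge0$ and $w=b'-b$, and put $m'=2m+5$. The difference $\sigma_l(b')-\sigma_l(b)$ lies between $u-m'+1$ and $(1+v)u+m'$. Assumption 3.2 for $\sigma_l$ then gives

$$
\frac{u}{1+v}-m'\le w\le(1+v)u+m',\qquad\text{and so}\qquad|w-u|\le vu+m'. \tag{A.1}
$$

Call a box *clean* if it is empty, or if both $\mu_{\cdot,i}$ on $I$ and $\mu_{\cdot,l}$ on $I'$ oscillate by at most $B^{-1/2}$. For an edge of strength $\rho$, call a box *rich* if it contains links with $|\rho_z(a,b)|\ge\theta\rho$ for at least $\theta B/4$ distinct times $a$.

**Proposition A.1 (One box).** Suppose (2.1) and Assumptions 3.1 and 3.2 hold. For each $\eta\in(0,1)$ there are $A,L,D_0$, depending only on $(m,K,\theta,\eta)$, such that every clean box with $D\ge D_0$ satisfies the following.

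(i) If $z$ is null, the box fires with probability at most $\eta$.

(ii) If $z$ is an edge of strength $\rho$, the box is rich, $\nu\ge v$ and $\rho^2\ge L^2\nu/H$, then the box fires with probability at least $1-\eta$.

**Proposition A.2 (Paths that rarely meet).** For each $\tau\in(0,1)$ there is $C_\tau$ with the following property. Let $M$ be an integer and let $1\le x\le M/2$. There are a random function $k:[M]\to\mathbb Z\cap[-M,M]$ with $|k(t+1)-k(t)|\le1$ and a random set $\mathcal A\subset[M]$ with $|\mathcal A|\ge(1-\tau)M$, such that the overlap

$$
O=|\{t\in\mathcal A\cap\mathcal A':k(t)=k'(t)\}|
$$

with an independent copy $(k',\mathcal A')$ satisfies

$$
\mathbb Ee^{\lambda O}-1\le4(e^{\beta x}-1)\qquad\text{whenever }0<\beta\le1\text{ and }0\le\lambda\le\frac{\beta}{C_\tau\log(M/x)} .
$$

### A.1 Proof of Theorem 3.1

**Step 1: boxes along a fixed route.** Let $a_s$ be the first time in $I_s$. The positions $a_s+k_s$ increase by between $B/4$ and $3B$ at each step. The intervals $I'_s$ therefore cover each time a bounded number of times, and they lie in one interval of length $10N$.

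If a box is not clean, then $I_s$ or $I_s'$ either contains a deleted increment or has remaining increments that sum to more than $B^{-1/2}$. By Assumption 3.3 and $\kappa B\le N$, the number of such boxes is at most

$$
C\big(\kappa+\sqrt{\kappa^3B/N}\big)\le C\kappa .
$$

Choose $C_0\ge4$ so that this is at most $\theta J/16$.

Box $s$ depends only on the $\xi_t$ in two latent intervals, one for each series, of lengths at most $16B$. In each of the two families, the intervals can be chosen so that their left ends increase by at least $B/5$ per step. Hence each box shares innovations with at most $\Delta$ boxes, itself included, where $\Delta$ is an absolute constant. Any $\theta J/16$ boxes thus include at least $\theta J/(16\Delta)$ mutually independent ones.

Choose $\eta$ with $2\eta^{\theta/(16\Delta)}\le(33e)^{-1}$, and take $A,L,D_0$ from Proposition A.1. Say that a box covered by that proposition *errs* if it fires in case (i) or fails to fire in case (ii). A union bound over the $2^J$ sets of boxes gives

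$$
\mathbb P(\text{at least }\theta J/16\text{ boxes on the route err})\le(33e)^{-J}. \tag{A.2}
$$

**Step 2: null triples.** A false connection requires at least $\theta J/16$ clean boxes to fire on some route. There are at most $n$ candidate speeds, and at most $n\,33^J$ routes for each. By (A.2), a given null triple is connected with probability at most $n^2e^{-J}$.

**Step 3: edges.** Suppose $1\ge\rho^2\ge C_1\psi(\Lambda+\kappa)$, so that $\rho^2\ge C_1\psi(J)/(2C_0)$. For large $C_1$ this forces $B\ge D_0$ and $J\le\theta N/2$.

Let $\nu$ be the smallest candidate speed with $\nu\ge v$. Then $\nu\le2\max\{v,D_0/B\}$. If $v\le D_0/B$, we have $\nu/H\le4D_0J/N$. Otherwise $\log(e+vN/J)\le2\log(vB)\le 2H$. In both cases $\nu/H\le4D_0\psi(J)$, so $\rho^2\ge L^2\nu/H$ for large $C_1$.

Let $k_s$ be the lag of a synchronous pair at $a_s$, rounded to the nearest multiple of $D/8$. By (A.1),

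$$
|k_{s+1}-k_s|\le D+m'+D/8,\qquad k_{s+1}-k_s\ge-B/2-m'-D/8 .
$$

Comparison with any correlated link gives $|k_1|\le3n$. So $(k_s)$ is a route. By (A.1) again, $R(I_s,k_s)$ contains every correlated link with $a\in I_s$.

Fewer than $J$ times of $W$ lie outside the blocks. The blocks therefore contain at least $\theta JB/2$ of the times counted in (2.2), and at least $\theta J/4$ boxes on the route are rich. At least $3\theta J/16$ are both rich and clean. By (A.2), the edge is missed with probability at most $e^{-J}$.

There are at most $p^2n$ triples. Since $J\ge4\Lambda$, the total failure probability is at most $p^2n^3e^{-J}\le(np)^{-1}$. $\square$

### A.2 Proof of Theorem 3.2

**Step 1: where the edge is hidden.** Put $\bar k=\lfloor vN\rfloor$. Let $\mathcal O$ be the set of offsets $N+(2\bar k+1)r\le n/2$, $r=0,1,\dots$. Then $|\mathcal O|\ge\max\{1,n/(8\bar k+4)\}$. We choose uniformly one offset $o\in\mathcal O$ and one of $\lfloor p/2\rfloor$ disjoint pairs $(i,l)$. Let $\Pi$ be the number of choices, and put $x=\log(e\Pi)$. We claim that

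$$
\psi(\Lambda)\le C\psi(x). \tag{A.3}
$$

If $\bar k\le\sqrt n$ or $p\ge n$, then $np\le C\Pi^2$, so $\Lambda\le Cx$ and (A.3) follows. Otherwise $vN>\sqrt n$ and $\Lambda\le2\log n$. In that case $\psi(\Lambda)\le Cv/\log n$, while $\psi(x)\ge v/\log(e+n)$.

**Step 2: the second moment.** A *matching* $\pi$ is a set of links that is strictly increasing in both coordinates. Let $\mathbb P_\pi$ be the law under which all observations are standard normal, $(Y_{a,i},Y_{b,l})$ is bivariate normal with correlation $\rho$ for each $(a,b)\in\pi$, and there is no other dependence. By Mehler's formula, with $h_r$ the orthonormal Hermite polynomials,

$$
\mathcal L_\pi=\frac{d\mathbb P_\pi}{d\mathbb P_0}=\prod_{(a,b)\in\pi}\ \sum_{r\ge0}\rho^rh_r(Y_{a,i})h_r(Y_{b,l}).
$$

Expand $\mathcal L_\pi$ and $\mathcal L_{\pi'}$. Two terms are orthogonal under $\mathbb P_0$ unless their non-constant factors involve the same $a$'s, the same $b$'s and the same degrees. A matching is determined by its set of $a$'s and its set of $b$'s. Only common links therefore contribute, and

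$$
\mathbb E_0\mathcal L_\pi\mathcal L_{\pi'}=e^{\lambda|\pi\cap\pi'|},\qquad\lambda=-\log(1-\rho^2)\le2\rho^2, \tag{A.4}
$$

where we take $c_1\le1/2$.

Put $\beta=\alpha^2/e$. Step 3 constructs, for each $o$, a random matching with at least $\theta N$ links, all satisfying $a\in[N]$ and $|b-a-o|\le\bar k$. These conditions imply $b\in[n]$. Two independent copies with the same offset will satisfy

$$
\mathbb Ee^{\lambda|\pi\cap\pi'|}-1\le4(e^{\beta x}-1). \tag{A.5}
$$

Different offsets give disjoint matchings, and different pairs give independent likelihood ratios. The chi-square divergence of the resulting mixture from $\mathbb P_0$ is therefore at most

$$
4\{(e\Pi)^\beta-1\}/\Pi\le4e\beta=4\alpha^2,
$$

by the inequality $y^\beta-1\le\beta(y-1)$. The total variation distance is then at most $\alpha$, which gives the stated bound on tests.

**Step 3: the matching.** Let $C_2=C_2(\theta)$ be large. If $vN\le C_2x$, match each $a\in[N]$ with $a+o$. Here $\psi(x)\le(1+C_2)x/N$. By (A.3), $\lambda N\le\beta x$ for small $c_1$, and (A.5) holds.

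Now let $vN>C_2x$. Put $\tau=(1-\theta)/3$, $\ell=\lceil2/(\tau v)\rceil$ and $M=\lfloor N/\ell\rfloor$. For large $C_2$ we have $2x\le M\le\bar k$ and $M\ell\ge(1-\tau)N$. Draw $(k,\mathcal A)$ from Proposition A.2 and set

$$
\pi=\{(a,\ a+o+k(t)):\ t\in\mathcal A,\ (t-1)\ell<a<t\ell\}.
$$

This is a matching with at least $(1-\tau)^3N\ge\theta N$ links, and $|\pi\cap\pi'|\le\ell O$. In the present case $\psi(x)\le Cv/\log(e+vN/x)$. By (A.3), $\lambda\ell\le\beta/\{C_\tau\log(M/x)\}$ for small $c_1$. Proposition A.2 now gives (A.5).

**Step 4: the clocks.** In the first case of Step 3, take $\sigma_i(a)=a+o$ and $\sigma_l(b)=b$. In the second, set $\sigma_i(1)=\sigma_l(1+o+k(1))$ and let all increments equal $1$, with two exceptions.

- If $k(t+1)=k(t)+1$, then $\sigma_i$ increases by $2$ just after time $t\ell-1$.
- If $k(t+1)=k(t)-1$, then $\sigma_l$ increases by $2$ just after time $t\ell-1+o+k(t)$.

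Matched observations then have equal latent times. Double increments of the same clock are at least $\ell-1\ge1/v$ apart, so Assumption 3.2 holds. All other series use the identity clock.

Finally, let $\xi_t\sim N(0,I_p)$, and let each observation be its own coordinate of $\xi$ at its latent time. For matched $b$ only, use instead $Y_{b,l}=\rho\,\xi_{\sigma_l(b),i}+\sqrt{1-\rho^2}\,\xi_{\sigma_l(b),l}$. This realizes $\mathbb P_\pi$ in model (2.1), and $(i,l,[N])$ is an edge of strength $\rho$. $\square$

### A.3 Proofs of the corollaries

For Corollary 3.1(i), put $y=vN/\Lambda$. If $y\le1$, then $\Lambda+\kappa\le4\Lambda$. If $y>1$, then $\Lambda+\kappa\le4\Lambda y^{1-\gamma}$, and

$$
\psi(\Lambda+\kappa)\le\frac{4\Lambda}{N}\Big\{y^{1-\gamma}+\frac{y}{\log(e+y^\gamma)}\Big\}\le C_\gamma\psi(\Lambda).
$$

In case (ii), both $\psi(\Lambda)$ and $\psi(\Lambda+\kappa)$ have order $1/\log n$.

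For Corollary 3.2, the squared data follow (2.1) with constant trends and $K=3$, and their correlations are $\rho_z(a,b)^2$. An unsigned edge becomes an edge of strength $\rho^2$, with $\theta^2$ in place of $\theta$. So Theorem 3.1 applies.

For the lower bound, give each matched link an independent random sign. Averaging over the signs removes the odd terms from Mehler's formula. Hence (A.4) holds with $\rho^4$ in place of $\rho^2$, and the rest of Section A.2 is unchanged. $\square$

## Appendix B. Proofs of auxiliary results

### B.1 A moment bound for chains

Write $X_a=\epsilon_{a,i}$ and $Z_b=\epsilon_{b,l}$.

**Lemma B.1.** Let $D$ be large and $P\ge1/\nu$. Let $\mathcal S$ be any set of chains whose first links satisfy $a_1\in I_0$ and $|b_1-a_1-k_0|\le5\nu P$, for some real $k_0$ and some interval $I_0$ with $|I_0|\le P$. Suppose $|\operatorname{Cov}(X_a,Z_b)|\le\bar\rho$ for every link of every chain in $\mathcal S$. In the sum

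$$
\sum_{\mathcal S}\ \prod_{r=2}^qu_r^{-1}\prod_{r=1}^qX_{a_r}Z_{b_r},
$$

replace the errors in $d\ge0$ prescribed positions, out of the $2q$, by deterministic sequences of $\ell^2$ norm at most $\delta$. The resulting sum $F$ satisfies

$$
\|F\|_2\le C^q\delta^dP\,(\sqrt\nu+\bar\rho)\,(\sqrt{\nu H}+\bar\rho H)^{q-1}.
$$

*Proof.* Expand $\mathbb EF^2$ over pairs of chains. A pair consists of four increasing index sequences, with $4q$ positions in all. Within one sequence, latent times differ by at least $U_1/3>4m$.

**Step 1: clusters.** Join two random positions if their latent times differ by at most $m$, and call the connected components *clusters*. Each deterministic position forms a cluster by itself.

A connected set of at most five positions has latent diameter at most $4m$, so it cannot contain two positions of one sequence. Every cluster therefore has at most one position from each sequence, and its diameter is at most $3m$.

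Distinct clusters are independent. A term vanishes if some random position is alone in its cluster. The expected product over any other random cluster is at most $K^4$ in absolute value. It is at most $\bar\rho$ if the cluster consists of exactly the two ends of one link.

Define the time of a cluster as its smallest latent time, and order the clusters by time, breaking ties by a fixed rule. This order agrees with the order within each sequence. The *pattern* of a pair of chains lists, cluster by cluster, which sequences occur and their latent offsets in $\{0,\dots,3m\}$. There are at most $C^q$ patterns. Since the clocks are injective, the pattern and the cluster times determine both chains. Fix a pattern with no random singleton.

**Step 2: factorizing the weights.** We bound the weight and constraints of each link by functions attached to its ends. Each function depends on the index of that end and on indices in earlier clusters. Norms are taken in the former index, uniformly in the latter.

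Let $r\ge2$, and suppose $a_r$ lies in an earlier cluster than $b_r$. Attach to $a_r$ and $b_r$, respectively,

$$
u_r^{-1/2}\,\mathbf 1\{U_1/3\le u_r\le3U_2\}\qquad\text{and}\qquad u_r^{-1/2}\,\mathbf 1\{u_r\ge U_1/3,\ |w_r-u_r|\le2\nu u_r\}.
$$

Their $\ell^2$ norms are at most $C\sqrt H$ and $C\sqrt\nu$. If $b_r$ comes first, exchange the roles of the two ends. This costs a factor $3$, because (2.3) gives $u_r/3\le w_r\le3u_r$ and $|w_r-u_r|\le2\nu\min\{u_r,w_r\}$.

If both ends lie in one cluster, attach the single function $u_r^{-1}\mathbf 1\{U_1\le u_r\le U_2\}$. Its $\ell^1$ norm is at most $CH$ and its $\ell^2$ norm is at most $C\sqrt\nu$.

For a first link, use the indicators of its constraints. If its ends lie in different clusters, the earlier end has at most $CP$ possible values, and the later end then has at most $C\nu P$. The product of the two $\ell^2$ norms is at most $CP\sqrt\nu$. If the ends lie in one cluster, use $\mathbf 1\{a_1\in I_0\}$. Its $\ell^1$ norm is at most $P$ and its $\ell^2$ norm is at most $\sqrt P\le P\sqrt\nu$.

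**Step 3: summation.** Sum over the cluster times, from the last to the first. By injectivity of the clocks, regarding a function of an index as a function of the cluster time does not increase its norms.

A cluster that is exactly one link contributes at most $\bar\rho$ times an $\ell^1$ norm. Every other cluster carries at least two functions, where a deterministic sequence counts as one. For these clusters we use $\sum_t\prod_j|f_j(t)|\le\prod_j\|f_j\|_{\ell^2}$.

Each of the two first links thus contributes at most $CP(\sqrt\nu+\bar\rho)$. Each other link contributes at most $C(\sqrt{\nu H}+\bar\rho H)$. The deterministic sequences contribute at most $\delta^{2d}$. Summing over patterns and taking square roots completes the proof. $\square$

### B.2 Proof of Proposition A.1

Empty boxes do not fire, so let the box be non-empty. In this proof $C$ may also depend on $\eta$. Changing the sign of series $l$ does not alter $|T|$, so in case (ii) we take the correlations to be non-negative.

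**Step 1: trends and centering.** In a clean box,

$$
\tilde Y_{a,i}=X_a+f_1(a)-\bar xB^{-1/2},\qquad \tilde Y_{b,l}=Z_b+f_2(b)-\bar zB^{-1/2}.
$$

Here $f_1,f_2$ are deterministic and bounded by $B^{-1/2}$. The variables $\bar x,\bar z$ are $\sqrt B$ times the averages of the errors over $I$ and $I'$, and they have bounded variances by $m$-dependence. For large $C$, the event $\mathcal E=\{|\bar x|,|\bar z|\le C\}$ has probability at least $1-\eta/2$.

Expanding (2.4) gives $T=F_0+\sum_{\omega}c_\omega F_\omega$, with at most $9^q$ terms and $|c_\omega|\le C^q$ on $\mathcal E$. The sum $F_0$ involves only errors. Each $F_\omega$ is a sum as in Lemma B.1, with $d\ge1$ deterministic sequences that are bounded by $B^{-1/2}$ and supported on $I$ or $I'$.

Call a chain *far* if all its links have zero covariance, and *near* otherwise. Apply Lemma B.1 to the far chains, with $P=B$, $\bar\rho=0$ and $\delta=\sqrt7$. On $\mathcal E$, their total contribution to $T$ is bounded in absolute value by a variable $R_1$ with $\mathbb ER_1\le C^q\Gamma_0$. By Markov's inequality, we can choose $A$ so that

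$$
\mathbb P(R_1\ge A^q\Gamma_0)\le\eta/4 . \tag{B.1}
$$

For a null triple all chains are far, which proves (i).

Now assume the conditions of (ii), with $L\ge1$, and put $\Gamma_1=B\rho^qH^{q-1}$. Since $H\le e^q$,

$$
\Gamma_1/\Gamma_0=(\rho^2H/\nu)^{q/2}H^{-1/2}\ge(L/e)^q. \tag{B.2}
$$

**Step 2: the mean.** Form the clusters of a single chain. If none is a singleton, each contains one $X$ and one $Z$. They respect the order of both sequences, so they are the links. If there is a singleton, both the expected product and the covariance of its link vanish. In either case,

$$
\mathbb E\prod_rX_{a_r}Z_{b_r}=\prod_r\operatorname{Cov}(X_{a_r},Z_{b_r})\ge0 .
$$

So far chains contribute nothing to $\mathbb EF_0$, and any subfamily of chains gives a lower bound.

Since the box is rich, there are times $t_1<\dots<t_{n_0}$ with $n_0\ge\theta B/4$, each carrying a link in the box of covariance at least $\theta\rho/K^2$. Fix one such link for each time. By (A.1), $\nu\ge v$ and $\nu U_1\ge6m'$, two of these links satisfy (2.3) whenever their times differ by an amount in $[U_1,U_2]$.

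Put $U=D^{1/4}/\nu$ and $h^*=\lceil qU\rceil$. Let $\mathcal G$ be the set of $j\le n_0-h^*$ with $t_{j+h^*}-t_j\le U_2$. For every $h\ge1$,

$$
\sum_j(t_{j+h}-t_j)\le hB. \tag{B.3}
$$

Hence $|\mathcal G|\ge n_0-h^*-h^*B/U_2\ge n_0-4qD^{-1/4}B\ge\theta B/8$.

For $j\in\mathcal G$ and integers $h_2,\dots,h_q\in[U_1,U]$, the links of ranks $j,\ j+h_2,\ \dots,\ j+h_2+\dots+h_q$ form a chain. Different choices give different chains. For fixed $(h_r)$, (B.3) shows that the average of $u_r$ over $j\in\mathcal G$ is at most $8h_r/\theta$. The function $\prod_ru_r^{-1}$ is convex, so Jensen's inequality gives

$$
\mathbb EF_0\ge\Big(\frac{\theta\rho}{K^2}\Big)^q\,\frac{\theta B}{8}\Big(\frac\theta8\sum_{U_1\le h\le U}\frac1h\Big)^{q-1}\ge c_0^q\,\Gamma_1, \tag{B.4}
$$

with $c_0=c_0(K,\theta)>0$. We used that the harmonic sum is at least $H/16$.

**Step 3: fluctuations of the near chains.** Put $P=\lceil qU_2\rceil$, so that $P/B\le2qD^{-1/2}$. Divide $I$ into at most $2B/P$ intervals of length $P$, the last possibly shorter. Group the near chains by the interval containing $a_1$.

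Within one group, all $a_r$ lie in an interval of length $2P$. By (A.1), the lags of the correlated links in the group differ by at most $3\nu P$. Along a chain, the lag changes by at most $2\nu P$. The group therefore satisfies the first-link condition of Lemma B.1.

Every near chain contains a synchronous link. So the indices $b_r$ of a group lie in an interval of length $CP$, and all its latent times lie within $CP$ of the latent time at which its interval starts. This has two consequences. The deterministic sequences can be restricted to have norm at most $\delta=C\sqrt{P/B}\le1$. Also, each group shares innovations with at most $C$ other groups.

Apply Lemma B.1 with $\bar\rho=K^2\rho$, and use $\sqrt\nu\le\rho\sqrt H$. The contribution of one group to $F_0$ or to $F_\omega$ has $L^2$ norm at most

$$
C^q\delta^d\,(P/B)\sqrt H\,\Gamma_1 .
$$

For $F_\omega$ we have $d\ge1$, and we add these norms over the groups. For $F_0$ we center the group sums and use their bounded dependence. Both calculations give the bound

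$$
C^q\sqrt{HP/B}\;\Gamma_1\le C^qD^{-1/4}\Gamma_1 .
$$

Thus, on $\mathcal E$, we have $|T-\mathbb EF_0|\le R_1+R_2$ for a variable $R_2\ge0$ with $\mathbb ER_2\le C^qD^{-1/4}\Gamma_1$.

**Step 4: conclusion.** By (B.2), we can choose $L$ so that $c_0^q\Gamma_1\ge3A^q\Gamma_0$. Since $q=\lceil\log\log D\rceil$, the factor $(C/c_0)^q$ grows only like a power of $\log D$. For large $D_0$,

$$
\mathbb P(R_2\ge c_0^q\Gamma_1/3)\le3(C/c_0)^qD^{-1/4}\le\eta/4 .
$$

Together with (B.1) and (B.4), this shows that $T>c_0^q\Gamma_1/3\ge A^q\Gamma_0$ with probability at least $1-\eta$. $\square$

### B.3 Proof of Proposition A.2

In this proof $c$ and $C$ are absolute constants. Put $H_*=\lceil\log_2(M/x)\rceil$, so that $M2^{-H_*}\le x$ and $2^{H_*}\le2M$. Let $\mathcal W_0,\dots,\mathcal W_{H_*}$ be independent white noises on $\mathbb R$, and let $\phi(y)=ye^{-y}\mathbf 1\{y>0\}$. Define the Gaussian process

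$$
g(t)=\sum_{j=0}^{H_*}2^j\int\phi(2^{-j}t-y)\,d\mathcal W_j(y).
$$

Since $\phi$ is absolutely continuous and $\phi,\phi'\in L^2$,

$$
\|g(t)\|_2\le CM,\qquad\|g(t+1)-g(t)\|_2\le C\sqrt{H_*}. \tag{B.5}
$$

For $S\subset[M]$, let $\operatorname{sd}(t\mid S)$ be the conditional standard deviation of $g(t)$ given $(g(s))_{s\in S}$. The main estimate, proved in Steps 1–3, is

$$
\sum_{t\in[M]\setminus S}\frac1{\operatorname{sd}(t\mid S)}\le C\sqrt{H_*}\,(|S|+x). \tag{B.6}
$$

**Step 1: one scale.** Every smooth compactly supported $f$ satisfies $\phi*(f+2f'+f'')=f$. Hence the variable

$$
\zeta_{j,s}=\int(f+2f'+f'')(y-2^{-j}s)\,d\mathcal W_j(y)
$$

has a variance depending only on $f$, and

$$
\operatorname{Cov}(\zeta_{j,s},g(t))=2^jf\big(2^{-j}(t-s)\big).
$$

If a linear combination $\zeta$ of such variables is uncorrelated with $g$ on $S$, then Cauchy–Schwarz gives

$$
\operatorname{sd}(t\mid S)\ge|\operatorname{Cov}(\zeta,g(t))|\,/\,\|\zeta\|_2 .
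$$

Fix a smooth function $\chi$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Taking $f=\chi$ and $\zeta=\zeta_{j,t}$ yields

$$
\operatorname{sd}(t\mid S)\ge c\,2^j\qquad\text{if }\operatorname{dist}(t,S)\ge2^j\text{ and }0\le j\le H_*. \tag{B.7}
$$

The points at distance at least $2^{H_*}$ from $S$ therefore contribute at most $Cx$ to (B.6). This also covers the case $S=\emptyset$.

**Step 2: many scales.** Cut $S$ at every gap of length at least $2^{j+1}$, and call the pieces the *runs of level $j$*. For $0\le j\le H_*$, call $(Q,j)$ *tight* if $Q$ is a run of level $j$ with diameter less than $2^j$.

Suppose $2^j\le\operatorname{dist}(t,S)<2^{j+1}$ with $j<H_*$. A nearest point $s\in S$ is then an end of a run $Q$ of level $j$, and $t$ lies outside the convex hull of $Q$. Assign $t$ to $(Q,j)$. At most $2^{j+1}$ points are assigned to each pair.

Suppose also that $(Q,j')$ is tight for all $|j'-j|\le h+1$, where $h\ge1$. Then $Q$ has diameter less than $2^{j-h-1}$, and its distance from $S\setminus Q$ is at least $2^{j+h+2}$. Take $f(y)=y\chi(y)$ and

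$$
\zeta=\sum_{r=j+2}^{j+h+1}\zeta_{r,s}-\sum_{r=j-h}^{j-1}\zeta_{r,s}.
$$

The covariance of $\zeta_{r,s}$ with $g(t')$ is $(t'-s)\chi(2^{-r}(t'-s))$. There are three cases.

- For $t'\in Q$, all $2h$ cutoffs equal one, and the two sums cancel.
- For $t'\in S\setminus Q$, all cutoffs vanish.
- For $t'=t$, the cutoffs equal one in the first sum and zero in the second.

So $\zeta$ is uncorrelated with $g$ on $S$, and $\operatorname{Cov}(\zeta,g(t))=h(t-s)$. Its summands are independent, so $\|\zeta\|_2\le C\sqrt h$. Therefore

$$
\operatorname{sd}(t\mid S)\ge c\,2^j\sqrt h . \tag{B.8}
$$

**Step 3: counting.** A run of level $j$ that is not tight has internal gaps shorter than $2^{j+1}$ with total length at least $2^j$. Summing over the gaps $\mathsf g$ of $S$, the number of such pairs $(Q,j)$ is at most

$$
\sum_{\mathsf g}\ \sum_{j:\,2^{j+1}>|\mathsf g|}|\mathsf g|\,2^{-j}\le4|S| .
$$

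By (B.7), each contributes at most $C$ to (B.6).

Any two runs are nested or disjoint, so there are at most $2|S|$ distinct runs over all levels. For a given run, the tight levels form an interval of integers $[j_1,j_2]\subset[0,H_*]$. By (B.7) and (B.8), they contribute at most

$$
C\sum_{j=j_1}^{j_2}\big(1+\min\{j-j_1,\,j_2-j\}\big)^{-1/2}\le C\sqrt{H_*}.
$$

This proves (B.6).

**Step 4: exponential moments.** Let $\bar g=\tau_0\,g/\sqrt{H_*}$, where $\tau_0\in(0,1)$ is chosen in Step 5. Let $\bar g'$ be an independent copy, and put

$$
O^*=|\{t\in[M]:|\bar g(t)-\bar g'(t)|<1\}| .
$$

The difference $\bar g-\bar g'$ has the law of $\sqrt2\,\bar g$. Given its values on $S$, its value at $t\notin S$ lies in $(-1,1)$ with probability at most $\sqrt{H_*}/\{\tau_0\operatorname{sd}(t\mid S)\}$.

Expand $(O^*)^{r+1}$ as a sum over $(t_1,\dots,t_{r+1})$, and sum over the last point using (B.6) with $S=\{t_1,\dots,t_r\}$. The terms with $t_{r+1}\in S$ add at most $r$. We obtain

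$$
\mathbb E(O^*)^{r+1}\le\Theta\,(r+x)\,\mathbb E(O^*)^r,\qquad r\ge0,\qquad\Theta=CH_*/\tau_0 .
$$

Hence $\mathbb E(O^*)^r\le\Theta^rx(x+1)\cdots(x+r-1)$. For $0\le\lambda\le\beta/(2\Theta)$, the binomial series gives

$$
\mathbb Ee^{\lambda O^*}\le(1-\lambda\Theta)^{-x}\le e^{\beta x}. \tag{B.9}
$$

**Step 5: making the path Lipschitz.** Call $t\in[M]$ *bad* if $|\bar g(t)|>M$, or if $t$ lies in an interval $[t_1,t_2]\subset[M]$ with $|\bar g(t_2)-\bar g(t_1)|>t_2-t_1$.

Each such interval has fewer points than twice the variation of $\bar g$ on it. A minimal subfamily with the same union covers each point at most twice. The union therefore has at most $4\sum_{t<M}|\bar g(t+1)-\bar g(t)|$ points. By (B.5), the expected number of bad points of either kind is at most $C\tau_0M$.

Choose $\tau_0=\tau_0(\tau)$ so that, with probability at least $1/2$, at most $\tau M$ points are bad. Condition on this event, and let $\mathcal A$ be the set of points that are not bad. On $\mathcal A$, the function $k=\lfloor\bar g\rfloor$ is $1$-Lipschitz with values in $[-M,M]$. Extend it to $[M]$ by

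$$
k(t)=\min\Big\{M,\ \min_{s\in\mathcal A}\big(k(s)+|t-s|\big)\Big\}.
$$

For two independent copies we have $O\le O^*$. Conditioning both copies multiplies the expectation of the non-negative variable $e^{\lambda O^*}-1$ by at most $4$. Since $2\Theta\le C_\tau\log(M/x)$, the proposition follows from (B.9). $\square$

## References

Ajtai, M., Komlós, J. and Tusnády, G. (1984). On optimal matchings. *Combinatorica*, 4, 259–264.

Amornbunchornvej, C., Zheleva, E. and Berger-Wolf, T. (2020). Variable-lag Granger causality and transfer entropy for time series analysis. arXiv:2002.00208.

Arias-Castro, E., Candès, E. J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Annals of Statistics*, 36, 1726–1757.

Bai, L. and Wu, W. (2023). Time-varying correlation network analysis of non-stationary multivariate time series with complex trends. arXiv:2302.05158.

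Benjamini, I., Pemantle, R. and Peres, Y. (1998). Unpredictable paths and percolation. *Annals of Probability*, 26, 1198–1211.

Berger, Q. and Lacoin, H. (2017). The high-temperature behavior for the directed polymer in dimension 1+2. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 53, 430–450.

Berman, S. M. (1973). Local nondeterminism and local times of Gaussian processes. *Indiana University Mathematics Journal*, 23, 69–94.

Chatterjee, S. and Zeitouni, O. (2018). Thresholds for detecting an anomalous path from noisy environments. *Annals of Applied Probability*, 28. arXiv:1704.05991.

Giacomin, G., Lacoin, H. and Toninelli, F. L. (2011). Disorder relevance at marginality and critical point shift. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 47, 148–175.

Häggström, O. and Mossel, E. (1998). Nearest-neighbor walks with low predictability profile and percolation in 2+ε dimensions. *Annals of Probability*, 26, 1212–1231.

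Li, B., Bai, L. and Wu, W. (2025). Asymptotic uniform false discovery rate control for inference of time-varying correlations. arXiv:2512.10467.

Sakoe, H. and Chiba, S. (1978). Dynamic programming algorithm optimization for spoken word recognition. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 26, 43–49.

Sornette, D. and Zhou, W.-X. (2005). Non-parametric determination of real-time lag structure between two time series: the "optimal thermal causal path" method. *Quantitative Finance*, 5, 577–591.
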